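# Knowability by communication between agents: first-order or second-order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of speakers shares with a group of listeners an arbitrary set of the epistemic possibilities it has discarded. Call an epistemic formula *knowable* if, in every S5 model where the speakers know it distributively, some such act makes every listener know it. This paper determines the complexity of the set of knowable formulas for every choice of the two non-empty groups. If there are at least two agents, and all of them speak and listen, the set is many-one equivalent to first-order validity. In every other case, except that of an agent talking only to herself, it is many-one equivalent to validity in full second-order logic. In particular, there is a two-agent formula that one agent can make known to the other, whenever she knows it, if and only if the continuum hypothesis holds. The same line separates polynomial time for every fixed goal from NP-completeness for some fixed goal, when one asks whether the goal can be achieved in a finite S5 model.

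## 1 Introduction

Epistemic logic describes what an agent knows by means of the possibilities she has not ruled out. Its dynamic extensions represent communication by operations that rule out more of them. These operations can change the truth-value of the very statement being communicated: nobody can come to know "$p$ holds and I do not know it". This observation underlies Fitch's paradox (Fitch 1963). Van Benthem (2004) turned it into a question for dynamic logic: *which* truths can become known?

The question takes a particular form when the information comes from the agents themselves. Velázquez-Quesada (2022) studies three actions of this kind. In the main one, a group shares what it knows about a topic. He shows, for each action, that a formula known distributively by the speakers need not be known by the audience afterwards. He closes by proposing to let agents share an *arbitrary* set of the possibilities they have discarded, and to study the resulting form of knowability. He also leaves open the treatment of actions that only some agents hear.

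This paper carries out that proposal, for any speakers $S$ and listeners $L$ among a finite set of agents $A$. Write $\langle S,L\rangle\theta$ for "the speakers can share something with the listeners so that $\theta$ holds afterwards". A formula $\varphi$ will be called knowable when

$$D_S\varphi\;\to\;\langle S,L\rangle\bigwedge_{i\in L}K_i\varphi$$

holds in all models whose relations are initially equivalences. The classification is as follows, with equivalence understood as many-one equivalence.

| Speakers and listeners | Knowable formulas | Achievability of a fixed goal in finite S5 models |
|---|---|---|
| $S=L$ is a singleton | all formulas | the model cannot change |
| $S=L=A$, at least two agents | equivalent to first-order validity | polynomial time for every goal |
| any other non-empty $S$ and $L$ | equivalent to full second-order validity | NP-complete for some goal |

Thus, when everybody takes part, knowability is undecidable but has a complete proof procedure. Once one agent is silent or does not listen, and the action is not trivial, no effective calculus or syntactic description captures it. The knowability of an individual formula may then depend on the continuum hypothesis. The second-order result persists if the speakers may only discuss one topic (an arbitrary set of worlds), or if the relations must remain equivalences.

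Section 2 fixes the static setting and Section 3 defines the action. Section 4 deals with the case in which everybody takes part. Section 5 deals with the other cases and compares the results with the literature. Section 6 considers the whole logic of the new modality, and Section 7 lists open questions. Propositions are proved where they are stated; theorems are proved in the appendix.

## 2 Basic system

Fix a finite non-empty set $A$ of agents and a countably infinite set $P$ of atoms. A *group* is a non-empty subset of $A$. The metatheory is ZFC.

**Definition 1 (Model).** A *model* $M=\langle W,R,V\rangle$ consists of a non-empty set of worlds $W$, a relation $R_i\subseteq W\times W$ for each $i\in A$, and a valuation $V:P\to\wp(W)$. For a group $G$, put $R_G:=\bigcap_{i\in G}R_i$ and $R_G(w):=\{u\mid R_Gwu\}$. The model is an *S5 model* if every $R_i$ is an equivalence relation.

**Definition 2 (Language $\mathcal L_D$).** Formulas are given by

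$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid D_G\varphi ,$$

with $p\in P$ and $G$ a group. Atoms and Boolean operators are interpreted as usual, and

$$(M,w)\Vdash D_G\varphi\quad\text{iff}\quad (M,u)\Vdash\varphi\text{ for all }u\in R_G(w).$$

Write $K_i$ for $D_{\{i\}}$, write $\hat D_G$ and $\hat K_i$ for the duals, and write $[\![\varphi]\!]$ for the set of worlds satisfying $\varphi$.

**Two yardsticks.** Let $\mathrm{Val}_1$ and $\mathrm{Val}_2$ be the sets of valid sentences of first-order logic and of full second-order logic, with equality and countably many relation symbols of each positive arity. Write $\equiv_m$ for many-one equivalence.

The set $\mathrm{Val}_1$ is a complete recursively enumerable set. The set $\mathrm{Val}_2$ lies outside the analytical hierarchy. Moreover, there is a second-order sentence that, provably in ZFC, is valid if and only if the continuum hypothesis holds (see Shapiro 1991, Väänänen 2001).

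## 3 Sharing *anything*

**Operation and modality.** Let $S$ (the speakers) and $L$ (the listeners) be groups.

**Definition 3 (Message).** A *message* in $M$ is a set $X\subseteq(W\times W)\setminus R_S$. The model $M^X$ has the worlds and valuation of $M$. Its relations are $R_i\setminus X$ for $i\in L$, and $R_i$ for $i\notin L$.

So each pair in a message has been discarded by at least one speaker. Agents outside $L$ are aware of the act without receiving its content, as in the semi-public actions of Ågotnes and Wáng (2017) and Baltag and Smets (2020). The following notions will be used throughout.

- A group $G$ is *rigid* if $S\subseteq G$ or $G\cap L=\emptyset$. No message changes $R_G$ for a rigid $G$.
- For $Y\subseteq W$, the *topic message* $X_Y$ consists of the pairs outside $R_S$ with exactly one endpoint in $Y$. For $L=A$ and $Y=[\![\chi]\!]$, this gives the action $S_\chi!$ of Velázquez-Quesada (2022). His action $S!$ is given by $L=A$ and the largest message.
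- In an S5 model, no message removes a loop. A message there is *introspective* if $M^X$ is again an S5 model. The union of two introspective messages is introspective. If $Y$ is a union of $R_S$-classes, then $X_Y$ is introspective.

**Definition 4 (Modality $\langle S,L\rangle$).** The language $\mathcal L_{D,\langle S,L\rangle}$ adds to $\mathcal L_D$ a modality $\langle S,L\rangle$, with dual $[S,L]$. It is interpreted by

$$(M,w)\Vdash\langle S,L\rangle\theta\quad\text{iff}\quad(M^X,w)\Vdash\theta\text{ for some message }X.$$

**Definition 5 (Knowability).** The *knowability principle* for $\varphi\in\mathcal L_D$ is

$$D_S\varphi\to\langle S,L\rangle\bigwedge_{i\in L}K_i\varphi .$$

The set $\mathrm{Kn}(S,L)$ of *knowable* formulas consists of those $\varphi$ whose principle holds at every world of every S5 model.

**Example 1.** Take $A=\{a,b\}$, $S=\{a\}$ and $L=\{b\}$.

(i) The formula $p\wedge\neg K_bp$ is not knowable. Agent $a$ can know it, but $b$ knows it in no reflexive model.

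(ii) The formula $\varphi:=p\wedge\hat K_b(p\wedge\neg q)$ is knowable. If $K_a\varphi$ holds at $w$, then $\{w\}\times[\![\neg p]\!]$ is a message, and it makes $K_b\varphi$ true at $w$.

Partial sharing is needed here. Take three worlds with true atoms $\{p,q\}$, $\{p\}$ and $\emptyset$, all distinguished by $a$ and none by $b$. At the first world $K_a\varphi$ holds, but neither the empty message nor the largest one yields $K_b\varphi$.

**Three kinds of pairs.** The pair $(S,L)$ is *idle* if $S=L$ is a singleton. It is *plenary* if $S=L=A$ and $|A|\ge 2$. Otherwise it is *restricted*. For an idle pair, no message changes the model, and every formula is knowable.

## 4 *Everybody* shares with *everybody*

**Properties.** The modality quantifies over binary relations. In the plenary case, however, a successful message can always be described by means of boundedly many worlds. The proof adapts the usual selection argument of modal logic to the presence of edges that cannot be removed.

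**Proposition 1.** *Let $S=L=A$. From $\theta\in\mathcal L_D$ one can compute a first-order formula $\alpha_\theta(w)$ that is equivalent to $\langle A,A\rangle\theta$ on S5 models. Hence, for fixed $\theta$, the truth of $\langle A,A\rangle\theta$ in a finite S5 model is decidable in polynomial time.*

*Proof.* Let $\Sigma$ be the set of subformulas of $\theta$, let $s:=|\Sigma|$, and let $d$ be the modal depth of $\theta$. Call the classes of $R_A$ *cells*. In an S5 model, for every group $H$,

$$\text{whether }R_Huy\text{ holds depends only on the cells of }u\text{ and }y.\tag{$*$}$$

A *plan* of length $\ell$ consists of worlds $q_1,\dots,q_\ell$ and a set $\Pi\subseteq\{1,\dots,\ell\}^2$. The *index* of a world $u$ is the least $k$ with $q_k=u$. Failing that, it is the least $k$ such that $q_k$ lies in the cell of $u$ and agrees with $u$ on the atoms of $\theta$. Failing that too, it is undefined.

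The plan's message contains all pairs outside $R_A$, except the pairs $(u,q_l)$ such that $u$ has an index $k$ with $(k,l)\in\Pi$. For fixed $\ell$ and $\Pi$, this message is first-order definable from $q_1,\dots,q_\ell$. So the standard translation gives a first-order formula $\alpha_\theta(w)$ saying that the message of some plan of length at most $2^s(1+s2^s)^d$ makes $\theta$ true at $w$. This formula implies $\langle A,A\rangle\theta$.

Conversely, suppose $(M^X,w)\Vdash\theta$. The *type* of a world is the set of formulas of $\Sigma$ true at it in $M^X$. In each cell, choose one *representative* of each type occurring there, with $w$ among those chosen.

For each representative $q$ and each $D_H\chi\in\Sigma$ false at $q$ in $M^X$, choose $y_0$ such that $(q,y_0)\in R_H\setminus X$ and $\chi$ is false at $y_0$ in $M^X$. Call the representative with the cell and type of $y_0$ a *witness* of $q$.

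Let $Q_0$ consist of the representatives in the cell of $w$. Obtain $Q_{k+1}$ from $Q_k$ by adding all representatives of the cells containing a witness of a member of $Q_k$. Then $|Q_d|\le 2^s(1+s2^s)^d$. Take the plan that lists $Q_d$ without repetitions, with $(k,l)\in\Pi$ exactly when $q_l$ is a witness of $q_k$. Let $X'$ be its message.

Every $u$ whose cell meets $Q_d$ has an index; write $\bar u$ for the listed world with that index. If the cell of $u$ meets $Q_k$, then $\bar u\in Q_k$.

*Claim.* If the cell of $u$ meets $Q_k$ and $\chi\in\Sigma$ has depth at most $d-k$, then $(M^{X'},u)\Vdash\chi$ iff $(M^X,\bar u)\Vdash\chi$.

The proof is by induction on the formula. Only the case $D_H\chi$ needs an argument, and in that case $k<d$.

Suppose $D_H\chi$ fails at $\bar u$ in $M^X$. The corresponding witness $y$ is in $Q_{k+1}$, so $\bar y=y$, and $\chi$ fails at $y$ in $M^X$. By $(*)$, $R_Huy$. By the choice of $\Pi$, $(u,y)\notin X'$. By induction, $\chi$ fails at $y$ in $M^{X'}$, so $D_H\chi$ fails at $u$ there.

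Suppose $D_H\chi$ holds at $\bar u$ in $M^X$, and let $(u,y)\in R_H\setminus X'$. There are two cases.

- If $y$ is in the cell of $u$, then $(\bar u,\bar y)\in R_A\subseteq R_H\setminus X$. So $\chi$ holds at $\bar y$ in $M^X$.
- Otherwise $y=\bar y\in Q_{k+1}$ is a witness of $\bar u$. It has the cell and type of some $y_0$ with $(\bar u,y_0)\notin X$. By $(*)$, $R_H\bar uy_0$. So $\chi$ holds at $y_0$ in $M^X$, and hence at $\bar y$.

In both cases, induction gives $(M^{X'},y)\Vdash\chi$. This proves the claim. Since $\bar w=w$, it follows that $(M^{X'},w)\Vdash\theta$. ∎

**Knowability.** Proposition 1 places plenary knowability within first-order logic. That bound is exact.

**Theorem 1.** *If $(S,L)$ is plenary, then $\mathrm{Kn}(S,L)\equiv_m\mathrm{Val}_1$. Moreover, the principle of every unknowable formula fails in some countable S5 model.*

## 5 *Somebody* is left out

For any non-idle pair there is a listener $b$ with $S\neq\{b\}$. The constructions below take such a $b$ and a group $G$ as parameters.

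For a restricted pair, these can be chosen so that *$G$ is rigid and $b\notin G$*. If $L\not\subseteq S$, take $b\in L\setminus S$ and $G:=S$. If $L\subseteq S$, then $L\ne A$ and $|S|\geq2$, so take any $b\in L$ and $G:=A\setminus L$.

This is where the argument of Proposition 1 breaks down. A class of $R_G$ can be large, no message can shrink it, and its members can have unrelated neighbourhoods for $b$. Such a class will serve as a domain of second-order quantification.

### 5.1 Frames and tests

A *frame* $F$ is a non-empty set $U$ with finitely many binary relations $E_k$. Let $\beta$ range over the modal formulas built from variables $x_0,x_1,\dots$ with Boolean operators and diamonds $\Diamond_k$.

A *test* is a Boolean combination of expressions $\mathsf{some}(\beta)$, read as "$\beta$ holds at some point". Write $\mathsf{all}(\beta)$ for $\neg\mathsf{some}(\neg\beta)$. A frame *passes* a test if the test is true under every valuation of the variables.

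The next proposition is a variant of the reduction of second-order logic to modal logic by Thomason (1975). Its first step goes back to Hintikka (1955). A proof is included because this particular form is needed.

**Proposition 2.** *From a second-order sentence $\sigma$ one can compute a test $\tau_\sigma$, without nested diamonds, such that:*

*(i) if $\sigma$ has a model, then some frame passes $\tau_\sigma$;*

*(ii) if a frame with domain $U$ passes $\tau_\sigma$, then $\sigma$ has a model of cardinality at most $|U|$.*

*Proof.* Quantify the relation symbols of $\sigma$ existentially. By repeating last arguments, assume that all relation variables have the same arity $\ell$.

*Step 1.* Take unary symbols $B,C$, an $(\ell+1)$-ary symbol $T$, and binary symbols $\mathit{In},\mathit{Out}$. Let $\sigma_1$ be the first-order sentence stating the following.

- $B$ is non-empty, and $T$ is the graph of an injection from $B^\ell$ into $C$.
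- $\mathit{Out}(y,z)$ holds exactly when $C(z)\wedge\neg\mathit{In}(y,z)$.
- $\sigma$ holds after three changes: its individual quantifiers are relativised to $B$, each relation variable $Y$ becomes an unrestricted individual variable $y$, and $Y(\vec v)$ becomes $\exists z\,(T(\vec v,z)\wedge\mathit{In}(y,z))$.

Call a structure with domain $U$ *full* if, for every $Z\subseteq U$, some $y$ has $\mathit{In}(y)\subseteq Z$ and $\mathit{Out}(y)\cap Z=\emptyset$. In a model of $\sigma_1$, such a $y$ satisfies $\mathit{In}(y)\cap C=Z\cap C$. So a full model of $\sigma_1$ has a code for every $\ell$-ary relation on $B$, and $B$ is a model of $\sigma$.

Conversely, a model $B$ of $\sigma$ gives an infinite full model of $\sigma_1$. Take the disjoint union of $B$, $C:=B^\ell$, $\wp(C)$ and $\mathbb N$, with $\mathit{In}$ linking each member of $\wp(C)$ to its elements.

*Step 2.* Write $\sigma_1$ as $\forall v_1\exists z_1\cdots\forall v_q\exists z_q\,\mu$, with $\mu$ quantifier-free. Using new symbols $Q_i$, let $\sigma_2$ be the conjunction of

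$$\forall v_1\cdots v_i\,\exists z\,Q_i(v_1,\dots,v_i,z)\quad(1\le i\le q),\qquad \forall\vec v\,\vec z\,\Big(\bigwedge_iQ_i(v_1,\dots,v_i,z_i)\to\mu\Big).$$

The models of $\sigma_1$ are exactly the reducts of the models of $\sigma_2$.

*Step 3.* Use frames with relations indexed by $\succ$, $\mathit{In}$, $\mathit{Out}$, and by $Q.1,\dots,Q.c$ for each other symbol $Q$ of $\sigma_2$, where $c$ is the arity of $Q$.

Such a frame induces a structure. The symbols $\mathit{In}$ and $\mathit{Out}$ are read directly, and $Q(u_1,\dots,u_c)$ holds when some $t$ has $E_{Q.l}\,t\,u_l$ for all $l$. Every infinite structure is induced by a frame: give the tuples in $Q$ distinct codes in $U$, and link each code to the coordinates of its tuple.

The first three conjuncts of $\tau_\sigma$, with $x,y$ two of the variables, are

$$\begin{aligned}
&\mathsf{some}(x)\to\mathsf{some}(x\wedge\neg\Diamond_\succ x),\\
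&\mathsf{some}(x)\wedge\mathsf{some}(y)\to\mathsf{some}\big((x\wedge y)\vee(x\wedge\Diamond_\succ y)\vee(y\wedge\Diamond_\succ x)\big),\\
&\mathsf{some}(\neg\Diamond_{\mathit{In}}\neg x\wedge\neg\Diamond_{\mathit{Out}}x).
\end{aligned}$$

The third is passed exactly when the induced structure is full. The first two are passed when $E_\succ$ is the converse of a strict well-order.

Conversely, the first two force $E_\succ$ to be irreflexive and to relate any two distinct points in some direction. So, in a frame passing them,

$$\mathsf{one}(x):=\mathsf{some}(x)\wedge\neg\mathsf{some}(x\wedge\Diamond_\succ x)$$

holds exactly when the value of $x$ is a singleton.

Finally, take each conjunct $\forall\vec v\,\gamma$ of $\sigma_2$, where $\vec v$ now lists all its universal variables. Give each $v$ a variable $x_v$, and add the conjunct $\bigwedge_v\mathsf{one}(x_v)\to\gamma^*$. Here $\gamma^*$ is obtained by the following replacements.

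- $v=v'$ becomes $\mathsf{some}(x_v\wedge x_{v'})$.
- $\mathit{In}(v,v')$ becomes $\mathsf{some}(x_v\wedge\Diamond_{\mathit{In}}x_{v'})$, and likewise for $\mathit{Out}$.
- $Q(v_1,\dots,v_c)$ becomes $\mathsf{some}(\bigwedge_l\Diamond_{Q.l}x_{v_l})$.
- $\exists z\,Q(v_1,\dots,v_{c-1},z)$ becomes the same expression, with $\top$ in the last position.

A frame passing the first two conjuncts passes these new ones exactly when its induced structure satisfies $\sigma_2$. Both claims now follow from Steps 1 and 2. ∎

### 5.2 Frames inside epistemic models

**The coding.** Fix a test $\tau$ with variables among $x_0,\dots,x_J$. Choose pairwise inconsistent, satisfiable propositional formulas, called *sorts*:

$$\mathsf n,\ \mathsf e,\ \mathsf h,\ \mathsf r_k,\ \mathsf f_j,\ \mathsf g\quad(\text{inner sorts}),\qquad\mathsf o,\ \mathsf m\quad(\text{outer sorts}).$$

Here $k$ ranges over the indices of the frame relations, and $j\le J$. Worlds of sort $\mathsf f_j$ or $\mathsf g$ are *flags*. The outer sorts are used in Section 5.3, and $\mathsf g$ is used only in the proof of Theorem 1.

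Tests are read as formulas of $\mathcal L_D$ through the abbreviations

$$x_j:=\hat K_b\mathsf f_j,\qquad
\Diamond_k\beta:=\hat K_b\big(\mathsf h\wedge\hat D_G(\mathsf r_k\wedge\hat K_b(\mathsf e\wedge\beta))\big),\qquad
\mathsf{some}(\beta):=\hat D_G(\mathsf e\wedge\beta).$$

Put $\Diamond\beta:=\bigvee_k\Diamond_k\beta$ and $\Box\beta:=\neg\Diamond\neg\beta$.

**Definition 6 (Standard model).** For a frame $F$ with domain $U$, the S5 model $M_F$ has the following worlds:

- four worlds $n,g,o,m$;
- worlds $e_u$, $h_u$ and $f_{j,u}$, for $u\in U$ and $j\le J$;
- a world $r_{k,u,t}$ whenever $E_kut$.

Each world has the sort indicated by its name. The classes of $R_b$, called *rows*, are

$$\{n,o,m\},\qquad\{g\},\qquad\{e_u,h_u\}\cup\{f_{j,u}\mid j\le J\}\cup\{r_{k,t,u}\mid E_ktu\}\quad(u\in U).$$

All other agents have the same classes, called *columns*. These are

$$\{n,g\}\cup\{e_u\mid u\in U\},\qquad\{h_u\}\cup\{r_{k,u,t}\mid E_kut\}\quad(u\in U),$$

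and the singletons of the remaining worlds.

So an edge $E_kut$ becomes the path $e_u,\,h_u,\,r_{k,u,t},\,e_t$. Since $S\ne\{b\}$, the relation $R_S$ stays within columns. The speakers can therefore choose a valuation by removing edges to flags. They can also damage the paths, and the goal has to detect this. Define

$$\begin{aligned}
\mathsf{ready}&:=\textstyle\bigwedge_j\big(\hat K_b\mathsf f_j\wedge D_S\neg\mathsf f_j\wedge K_b(\mathsf f_j\to\bigwedge_{i\ne b}K_i\mathsf f_j)\big),\\
\mathsf{intact}&:=\textstyle\mathsf{all}\big(\hat K_b(\mathsf h\wedge\bigwedge_k\neg\hat D_G(\mathsf r_k\wedge\neg\hat K_b\mathsf e))\big),\\
\mathsf{escape}&:=\neg\mathsf{some}(x_0)\wedge\mathsf{some}(\Diamond x_0),\\
\psi_\tau&:=\mathsf n\wedge\mathsf{some}(\top)\wedge\mathsf{intact}\wedge\mathsf{all}(\mathsf{ready}\wedge\Box\,\mathsf{ready}),\\
\theta_\tau&:=\mathsf{intact}\wedge(\mathsf{escape}\vee\neg\tau).
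\end{aligned}$$

**Properties.** In a standard model, achieving $\theta_\tau$ amounts to refuting $\tau$.

**Proposition 3.** *Let $G$ be rigid, with $b\notin G$. Then $(M_F,n)\Vdash\psi_\tau$. Moreover, $(M_F,n)\Vdash\langle S,L\rangle\theta_\tau$ if and only if $F$ does not pass $\tau$.*

*Proof.* The classes of $R_G$ are the columns, and the first claim follows by inspection.

Call a message *careful* if it contains no pair $(e_u,h_u)$ and no pair $(r_{k,u,t},e_t)$. No message changes $R_G$, and each row has at most one $\mathsf h$-world and one $\mathsf e$-world. Hence $\mathsf{intact}$ holds at $n$ in $M_F^X$ exactly when $X$ is careful.

A careful $X$ determines a valuation on $F$, making $x_j$ true at $u$ exactly when $(e_u,f_{j,u})\notin X$. Every valuation arises in this way, because these pairs lie outside $R_S$.

By induction, a modal formula $\beta$ holds at $e_u$ in $M_F^X$ exactly when it holds at $u$ under this valuation. So every test has the same truth-value at $(M_F^X,n)$ as in $F$. The test $\mathsf{escape}$ is false under every valuation on a frame. The second claim follows. ∎

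An arbitrary model of $\psi_\tau$ need not encode a frame, since its paths may leave the intended domain. The disjunct $\mathsf{escape}$ lets the speakers succeed in that case.

**Definition 7 (Flag-achievable goal).** A formula $\theta$ is *flag-achievable* at a world $v$ of an S5 model $M$ if there are a set $Y$ of flags and an introspective message $X\subseteq X_Y$ such that $\theta$ holds at $v$ in both $M^X$ and $M^{X_Y}$.

**Proposition 4.** *Let $G$ be any group and $M=\langle W,R,V\rangle$ any model. Suppose $(M,v)\Vdash\psi_\tau$ and no frame of cardinality at most $|W|$ passes $\tau$. Then $(M,v)\Vdash\langle S,L\rangle\theta_\tau$. If $M$ is an S5 model, then $\theta_\tau$ is flag-achievable at $v$.*

*Proof.* For $\mathsf e$-worlds $u,u'$, write $u\to_ku'$ if there are an $\mathsf h$-world $y$ and an $\mathsf r_k$-world $z$ with $R_buy$, $R_Gyz$ and $R_bzu'$.

Let $U_0$ be the set of $\mathsf e$-worlds in $R_G(v)$; it is non-empty. Let $U_1$ consist of $U_0$ and all $\to_k$-successors of its members. The formula $\mathsf{ready}$ holds throughout $U_1$.

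On $U_1$, let $\approx$ be $R_b$ if $M$ is an S5 model, and the identity otherwise. Equivalent worlds have the same $\to_k$-successors.

*Claim.* Let $Z_0,\dots,Z_J\subseteq U_1$ be unions of $\approx$-classes. There is a message, each of whose pairs contains a flag, after which $x_j$ holds at $u\in U_1$ exactly when $u\in Z_j$. If $M$ is an S5 model, this is done both by some $X_Y$, with $Y$ a set of flags, and by an introspective $X\subseteq X_Y$.

In general, take all pairs $(u,y)$ such that, for some $j$, $u\in U_1\setminus Z_j$ and $y$ has sort $\mathsf f_j$. By the second conjunct of $\mathsf{ready}$, this is a message. By the first, it has the required effect.

In an S5 model, let

$$Y:=\bigcup_j\ \bigcup_{u\in U_1\setminus Z_j}\big(R_b(u)\cap[\![\mathsf f_j]\!]\big),\qquad X:=X_Y\cap R_b .$$

If $u\in U_1\setminus Z_j$, all $\mathsf f_j$-worlds in $R_b(u)$ lie in $Y$. If $u\in Z_j$, none does, because $Z_j$ is closed under $\approx$. So both $X_Y$ and $X$ have the required effect.

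To see that $X$ is introspective, let $R_byz$, with $y\in Y$ of sort $\mathsf f_j$ and $z\notin Y$. Then $z$ does not have sort $\mathsf f_j$. By the third conjunct of $\mathsf{ready}$, no agent other than $b$ relates $y$ and $z$. In particular, $R_S$ does not. Thus $X$ splits the classes of $R_b$ along $Y$ and changes no other relation. This proves the claim.

Messages as in the claim leave $U_0$, the relations $\to_k$ and the truth of $\mathsf{intact}$ at $v$ unchanged. There are now two cases.

- *Some $\approx$-class is disjoint from $U_0$.* Take it as $Z_0$, with the other $Z_j$ empty. Its members are successors of members of $U_0$, so $\mathsf{escape}$ becomes true at $v$.
- *Every $\approx$-class meets $U_0$.* Then $U_1$ is closed under the relations $\to_k$. Define a frame on $U_1/{\approx}$ by letting the $E_k$-successors of $[u]$ be the classes of the $\to_k$-successors of $u$. By assumption, some valuation falsifies $\tau$ in this frame. Let $Z_j$ be the union of the classes where $x_j$ is true. After the message, by induction, each modal formula $\beta$ holds at $u\in U_1$ exactly when it holds at $[u]$. Since every class meets $U_0$, the formula $\mathsf{some}(\beta)$ holds at $v$ exactly when it holds in the frame. So $\neg\tau$ holds at $v$.

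In both cases $\theta_\tau$ becomes true at $v$. ∎

### 5.3 From goals to knowability

So far, the precondition $\psi$ and the goal $\theta$ have been different formulas. Knowability requires one formula to play both roles. A Moorean construction provides it: the formula is initially true because of $\psi$ together with $b$'s ignorance, so once $b$ knows it, it can only be true because of $\theta$.

The *inner formulas* are generated from the propositional ones by Boolean operators and by $\chi\mapsto\hat D_H(\mathsf s\wedge\chi)$, where $H$ is a group and $\mathsf s$ is an inner sort. Their truth at a world of inner sort depends only on the submodel of worlds of inner sorts. Reading $\hat D_H\mathsf s$ as $\hat D_H(\mathsf s\wedge\top)$, the formula $\theta_\tau$ is inner.

Given $\psi\in\mathcal L_D$ and an inner $\theta$, define

$$\begin{aligned}
\mathsf{gate}&:=D_S\Big(\mathsf o\wedge\bigwedge_{i\in L}K_i(\mathsf n\vee D_S\mathsf o\vee D_S\mathsf m)\Big),\\
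\Phi(\psi,\theta)&:=\mathsf n\vee\Big(\mathsf{gate}\wedge\Big(\big(\hat K_b\mathsf m\wedge\hat D_S\hat K_b(\mathsf n\wedge\psi)\big)\vee\hat D_S\hat K_b(\mathsf n\wedge\theta)\Big)\Big).
\end{aligned}$$

**Proposition 5.** *Let $(S,L)$ be non-idle, let $\theta$ be inner, and put $\varphi:=\Phi(\psi,\theta)$.*

*(i) Let $M$ be an S5 model in which $\theta$ is flag-achievable at every world satisfying $\mathsf n\wedge\psi$. Then, wherever $D_S\varphi$ holds, $\bigwedge_{i\in L}K_i\varphi$ can be made true by a topic message, and also by an introspective message.*

*(ii) If $(M_F,n)\Vdash\psi\wedge\neg\langle S,L\rangle\theta$, then the knowability principle for $\varphi$ fails at $(M_F,o)$. Here atoms not occurring in the sorts may have any valuation.*

*Proof.* (i) Suppose $D_S\varphi$ holds at $w$, and put $C:=R_S(w)$.

If every world in $C$ has sort $\mathsf n$, use $X_C$, which is introspective. Afterwards the listeners see only worlds of $C$ from $w$, and these satisfy $\varphi$.

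Otherwise $\mathsf{gate}$ holds somewhere in $C$. It then holds throughout $C$, and all worlds of $C$ have sort $\mathsf o$. Since $\varphi$ holds at $w$, there are $c\in C$ and $v\in R_b(c)$ such that $v$ satisfies $\mathsf n\wedge(\psi\vee\theta)$.

The goal $\theta$ is flag-achievable at $v$: by assumption if $\psi$ holds there, and with $Y=X=\emptyset$ if $\theta$ does. Take $Y$ and $X$ as in Definition 7, and put

$$Y_0:=[\![D_S\mathsf o\vee D_S\mathsf m]\!]\setminus C .$$

This is a union of $R_S$-classes, and all its worlds have outer sorts. Let $X'$ be either the topic message $X_{Y\cup Y_0}$ or the introspective message $X\cup X_{Y_0}$. The following hold in $M^{X'}$.

- $\theta$ is true at $v$. Indeed, on pairs of worlds of inner sorts, $X'$ agrees with $X_Y$ or with $X$.
- The edge $(c,v)$ survives, as neither endpoint is in $Y\cup Y_0$. Since $R_S$ is unchanged, $\hat D_S\hat K_b(\mathsf n\wedge\theta)$ is true throughout $C$.
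- $\mathsf{gate}$ is true throughout $C$. It is built from propositional formulas by $\wedge$, $\vee$ and boxes, so removing edges preserves it.

Thus $\varphi$ holds in $M^{X'}$ on $C$ and at all $\mathsf n$-worlds. Now let $i\in L$, and let $y\in R_i(w)$ be any other world. By $\mathsf{gate}$ in $M$, $y\in Y_0$. Also $w\notin Y\cup Y_0$ and $(w,y)\notin R_S$, so $(w,y)\in X'$. Hence $K_i\varphi$ holds at $w$ in $M^{X'}$.

(ii) In $M_F$ one has $R_S(o)=\{o\}$, $R_S(m)=\{m\}$, and $R_i(o)\subseteq R_b(o)=\{n,o,m\}$ for every $i$. So $\mathsf{gate}$, $\varphi$ and $D_S\varphi$ hold at $o$.

Suppose some message makes $K_b\varphi$ true at $o$. Loops survive, so afterwards $\varphi$ is true at $o$ and false at $m$. The edge $(o,m)$ must therefore have been removed, and $\hat K_b\mathsf m$ now fails at $o$.

Hence $\varphi$ holds at $o$ through its last disjunct. So $\theta$ holds at $n$, the only $\mathsf n$-world. This contradicts the assumption. ∎

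Together, these propositions give the main result.

**Theorem 2.** *Let $(S,L)$ be restricted.*

*(i) $\mathrm{Kn}(S,L)\equiv_m\mathrm{Val}_2$, and formulas of modal depth at most $8$ suffice for the lower bound.*

*(ii) The same holds if Definition 5 admits only topic messages, or only introspective messages.*

*(iii) For some $\theta\in\mathcal L_D$, deciding whether $\langle S,L\rangle\theta$ holds at a given world of a finite S5 model is NP-complete.*

Distributed knowledge is not responsible for this complexity, as the smallest case shows.

**Corollary 1.** *Let $A=\{a,b\}$, $S=\{a\}$ and $b\in L$. There are formulas $\varphi_1,\varphi_2$, whose only modalities are $K_a$ and $K_b$, such that:*

*(i) provably in ZFC, $\varphi_1$ is knowable if and only if the continuum hypothesis holds;*

*(ii) $\varphi_2$ is not knowable, although its principle holds throughout every countable S5 model.*

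*Proof.* Here $G=S=\{a\}$, so the constructions use only $K_a$ and $K_b$. For (i), apply the reduction of Theorem 2 to the sentence mentioned in Section 2.

For (ii), let $\sigma$ say that the domain is uncountable, and put $\tau:=\tau_\sigma$ and $\varphi_2:=\Phi(\psi_\tau,\theta_\tau)$. By Proposition 2, some frame passes $\tau$, but no countable one does. Propositions 3 and 5(ii) show that $\varphi_2$ is not knowable. Propositions 4 and 5(i) give the claim about countable models. ∎

### 5.4 Other forms of knowability in the literature

Balbiani et al. (2008) read "knowable" as "known after announcing some formula". Holliday and Icard (2010) and Yamada (2026) relate this and neighbouring notions to Moorean phenomena. Galimullin and Velázquez-Quesada (2023) quantify over the formula that serves as the topic of a partial communication. Logics of quantified announcements are undecidable (Ågotnes et al. 2016), and with common knowledge their satisfiability problems are $\Sigma^1_1$-hard (Galimullin and Kuijer 2023).

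The quantifiers of those logics range over countably many formulas. They are therefore countable disjunctions, and counterexamples can always be taken countable. Corollary 1(ii) shows that the quantifier proposed by Velázquez-Quesada (2022) behaves differently.

On the technical side, the closest results are those of Thomason (1975) and of Antonelli and Thomason (2002). The latter obtain full second-order logic from two S5 modalities with freely nested propositional quantifiers. Belardinelli et al. (2016) combine such quantifiers with announcements. In Theorem 2, by contrast, there is one occurrence of a quantifier, it cannot change the valuation, and its context is fixed by the knowability principle.

Two ingredients of the coding are familiar. Simulating propositional quantification by deleting marked successors is a technique from refinement modal logic (Bozzelli et al. 2014). The world $n$ acts as a spy point in the sense of Blackburn and Seligman (1995).

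## 6 Coda: the whole logic

Each of the three actions of Velázquez-Quesada (2022) has a complete system of reduction axioms over arbitrary models. For the quantifier, there is no effective axiom system of any kind. This remains so in the plenary case, despite Theorem 1, because a first message can destroy the equivalence relations on which Proposition 1 depends.

**Theorem 3.** *Let $(S,L)$ be non-idle. The set of formulas of $\mathcal L_{D,\langle S,L\rangle}$ valid on all models is many-one equivalent to $\mathrm{Val}_2$. So is the set of those valid on S5 models. Two occurrences of the quantifier suffice for the lower bounds.*

## 7 Summary and further research lines

Over S5 models, the complexity of knowability by communication is determined by who takes part. It is trivial for an agent talking to herself. It is that of first-order logic when two or more agents all speak and all listen. In every other case it is that of full second-order logic. Several questions remain.

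- The lower bound in Theorem 1 also holds when only topic messages, or only introspective messages, are allowed. Proposition 1 does not cover these variants, and their exact complexity in the plenary case is not settled here.
- Theorem 2 uses modal depth $8$. The least depth at which knowability becomes undecidable, or second-order, is not determined here.
- Knowability has been classified only for S5 models. For models of belief, one would first need to decide how to treat messages that leave a listener inconsistent.

## A Appendix

### A.1 Proof of Theorem 1

**Upper bound.** Put $\theta:=\bigwedge_{i\in A}K_i\varphi$. By Proposition 1, $\varphi$ is knowable exactly when the following first-order statement is valid: if all $R_i$ are equivalence relations, then every $w$ satisfying the standard translation of $D_A\varphi$ satisfies $\alpha_\theta(w)$. The claim about countable models follows from the Löwenheim–Skolem theorem.

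**Lower bound.** A *tile system* is a finite set $T$ with relations $H_1,H_2\subseteq T\times T$. A *tiling* is a map $\mathbb N^2\to T$ that sends horizontal neighbours into $H_1$ and vertical neighbours into $H_2$. The systems without a tiling form a many-one complete recursively enumerable set (Berger 1966).

Choose any agent $b$ and put $G:=A\setminus\{b\}$. This group is not rigid. Use the abbreviations of Section 5.2 with $k\in\{1,2\}$ and $J=0$, and take new atoms $p_t$ for $t\in T$. Define

$$\begin{aligned}
\mathsf{local}&:=\mathsf{ready}\wedge\Diamond_1\top\wedge\Diamond_2\top\wedge\bigvee_{t}p_t\wedge\bigwedge_{k}\ \bigwedge_{(t,t')\notin H_k}\neg(p_t\wedge\Diamond_kp_{t'}),\\
\mathsf{back}&:=\hat D_G(\mathsf n\wedge\hat D_G\mathsf g),\\
\psi_T&:=\mathsf n\wedge\mathsf{some}(\top)\wedge D_G(\mathsf g\to D_A\mathsf g)\wedge\mathsf{all}(\mathsf{local}\wedge\Box\,\mathsf{back}),\\
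\theta_T&:=\big(\neg\hat D_G\mathsf g\wedge\mathsf{some}(\Diamond\,\mathsf{back})\big)\vee\mathsf{some}(\Diamond_1\Diamond_2x_0\wedge\Diamond_2\Diamond_1\neg x_0).
\end{aligned}$$

The formula $\theta_T$ is inner. It suffices to show that $\Phi(\psi_T,\theta_T)$ is knowable exactly when there is no tiling.

*Suppose there is a tiling.* Let $F$ be $\mathbb N^2$ with its two successor relations. In $M_F$, make $p_t$ true at $e_u$ exactly when $u$ carries the tile $t$. Then $\psi_T$ holds at $n$.

After any message, the first disjunct of $\theta_T$ fails at $n$. Indeed, $n$ is the only $\mathsf n$-world, so $\mathsf{back}$ can hold somewhere only if $\hat D_G\mathsf g$ holds at $n$.

The second disjunct fails too. Starting from $e_u$, any surviving path for $\Diamond_1\Diamond_2$ or for $\Diamond_2\Diamond_1$ ends at the same world $e_{u+(1,1)}$. By Proposition 5(ii), the formula is not knowable.

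*Suppose there is no tiling.* Let $v$ satisfy $\psi_T$ in an S5 model. By Proposition 5(i), it suffices to show that $\theta_T$ is flag-achievable at $v$. For this it is enough to find a set $Y$ of flags, closed under $R_A$, such that $X_Y$ makes $\theta_T$ true at $v$.

Define $U_0$ and $\to_k$ as in the proof of Proposition 4. They are unaffected by such a message. There are three cases.

1. *Some $u\in U_0$ has a successor $u'\notin R_G(v)$.* Let $Y$ be the set of $\mathsf g$-worlds in $R_G(v)$. It is closed under $R_A$, by the third conjunct of $\psi_T$. After $X_Y$, the formula $\hat D_G\mathsf g$ fails at $v$. The class $R_G(u')$ is disjoint from $Y$, so $\mathsf{back}$ remains true at $u'$. The first disjunct of $\theta_T$ holds.

2. *$U_0$ is closed under successors, and for some $u\in U_0$ there are paths $u\to_1\cdot\to_2y$ and $u\to_2\cdot\to_1z$ with $(y,z)\notin R_b$.* Let $Y$ be the set of $\mathsf f_0$-worlds in $R_b(z)$. It is closed under $R_A$, because $\mathsf{ready}$ holds at $z$. After $X_Y$, the formula $x_0$ fails at $z$. It remains true at $y$, because $\mathsf{ready}$ held at $y$ and $R_b(y)$ is disjoint from $Y$. The second disjunct holds.

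3. *Neither case applies.* Then there is a map $c:\mathbb N^2\to U_0$ with $c(i,j)\to_1c(i+1,j)$ and $c(i,j)\to_2c(i,j+1)$. To build it, first define $c$ on the two axes, using $\Diamond_1\top\wedge\Diamond_2\top$. Given $c(i,j)$, $c(i+1,j)$ and $c(i,j+1)$, choose $y,z$ with $c(i+1,j)\to_2y$ and $c(i,j+1)\to_1z$. Then $R_bzy$, so also $c(i,j+1)\to_1y$. Put $c(i+1,j+1):=y$. Now assign to $(i,j)$ any $t$ such that $p_t$ holds at $c(i,j)$. By $\mathsf{local}$, this is a tiling, so this case cannot occur. ∎

### A.2 Proof of Theorem 2

**Upper bound.** Extend the standard translation by treating $\langle S,L\rangle$ as an existential quantifier over binary relations $X$ disjoint from $R_S$. In its scope, replace $R_i$ by $R_i\setminus X$ for $i\in L$. Knowability then becomes the validity of a second-order sentence. Being a topic message and being introspective are both second-order conditions on $X$, so this also covers the variants in (ii).

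**Lower bound.** Choose $b$ and a rigid $G$ with $b\notin G$, as at the start of Section 5. Given a second-order sentence $\sigma$, put $\tau:=\tau_{\neg\sigma}$ and $\varphi:=\Phi(\psi_\tau,\theta_\tau)$.

Suppose $\sigma$ is valid. By Proposition 2, no frame passes $\tau$. By Proposition 4, in every S5 model $\theta_\tau$ is flag-achievable wherever $\psi_\tau$ holds. By Proposition 5(i), $\varphi$ is knowable. It is so already with topic messages, and also with introspective ones.

Suppose $\sigma$ is not valid. Then some frame $F$ passes $\tau$. By Propositions 3 and 5(ii), the principle for $\varphi$ fails at $(M_F,o)$, even when all messages are allowed.

Since $\tau$ has no nested diamonds, $\theta_\tau$ has modal depth at most $5$. The formula $\psi_\tau$ has depth at most $6$, so $\varphi$ has depth at most $8$. This proves (i) and (ii).

**Finite models.** For membership in NP, guess the message and evaluate the goal. For hardness, regard a finite graph as a frame with one relation, and take

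$$\tau:=\mathsf{some}(\neg x_0\wedge\neg x_1\wedge\neg x_2)\vee\bigvee_{j\le2}\mathsf{some}(x_j\wedge\Diamond_1x_j).$$

A graph fails to pass $\tau$ exactly when it is 3-colourable. By Proposition 3, the polynomial-time map $F\mapsto(M_F,n)$ reduces 3-colourability to the truth of $\langle S,L\rangle\theta_\tau$. ∎

### A.3 Proof of Theorem 3

The upper bounds follow from the translation in A.2. For the lower bounds, given $\sigma$, again put $\tau:=\tau_{\neg\sigma}$.

**Restricted pairs.** Choose $b$ and $G$ as in A.2. By Propositions 2–4, the formula $\psi_\tau\to\langle S,L\rangle\theta_\tau$ is valid on all models if $\sigma$ is valid. Otherwise it fails in an S5 model.

**The plenary pair.** Choose any $b$, take $G:=A$, and consider

$$[A,A]\big(\psi_\tau\to\langle A,A\rangle\theta_\tau\big).$$

If $\sigma$ is valid, then this formula is valid on all models, by Proposition 4.

Otherwise, let $F$ pass $\tau$. Change $M_F$ by making $R_b$ the total relation. The result is an S5 model whose $R_A$-classes are the columns. In it, the pairs sharing neither a row nor a column form a message.

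That message produces a model $N$ which differs from $M_F$ only in that $R_b$ also contains all pairs within columns. None of these additional edges leads from an $\mathsf e$-world to an $\mathsf h$-world or an $\mathsf f_j$-world, or from an $\mathsf r_k$-world to an $\mathsf e$-world. Furthermore, $G$ is rigid and its classes in $N$ are the columns.

The proof of Proposition 3 therefore applies to $N$, and gives $(N,n)\Vdash\psi_\tau\wedge\neg\langle A,A\rangle\theta_\tau$. So the displayed formula fails in an S5 model. ∎
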